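# Global Convergence for Average Reward Constrained MDPs with Polylogarithmically Many Policy Switches and without Slater's Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study average reward Constrained Markov Decision Processes (CMDPs) with general smooth policy classes, learned from a single trajectory of length $T$. The best known rate for the optimality gap and the constraint violation is $\tilde{\mathcal O}(1/\sqrt T)$, up to approximation errors. The algorithms attaining it need Slater's condition and a non-degenerate Fisher matrix, and they change the running policy $\tilde\Theta(T)$ times. We obtain the same rate with $\mathcal O(\log^2T)$ policy switches, without Slater's condition, and for $m$ constraints at the cost of a factor $\sqrt{\log m}$. The bound holds with high probability for every executed policy. A second algorithm needs neither an eigenvalue bound nor gradient domination. If the advantages have a compatible approximation under uniform actions, it returns a single policy at the same rate after $\mathcal O(\log^{5/2}T)$ switches. Its analysis shows that a primal-dual natural gradient path of Fisher length $\mathcal O(\sqrt{\log T})$ reaches this accuracy. A lower bound shows that the dependence on $T$ and $\log m$ is optimal up to logarithmic factors.

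## 1 Introduction

Many applications of Reinforcement Learning (RL), such as routing and resource allocation, involve systems that run indefinitely and must respect long-run budgets. Average reward CMDPs model such problems. When the state space is large, the learner searches over a family of policies indexed by a parameter $\theta\in\mathbb R^d$.

For general parametrizations, Bai et al. [2] proved a rate of $\tilde{\mathcal O}(T^{-1/5})$. Xu et al. [1] improved it with a primal-dual natural actor-critic method. They bound the expected averages of the optimality gap and the violation by
$$\tilde{\mathcal O}\big(\sqrt{\epsilon_{\rm bias}}+\sqrt{\epsilon_{\rm app}}+1/\sqrt T\big),$$
where $\epsilon_{\rm bias}$ and $\epsilon_{\rm app}$ are the approximation errors of the actor and the critic. Naskar and Aggarwal [3] extended this to neural critics and unknown mixing times.

These results share three limitations.

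- They deploy $\tilde\Theta(T)$ different policies. This is impractical when each new policy must be checked before it is run.
- They require a strictly feasible policy. This excludes equality constraints, and the bounds diverge as the feasibility margin shrinks.
- They assume Fisher non-degeneracy together with a small transferred approximation error. Naskar et al. [4] recently showed that if both hold on all of $\mathbb R^d$, then every policy in the class is already optimal up to the approximation floor.

We address all three. Table 1 compares the results.

| Result | Rate | Policy switches | Constraints | Slater | Conditioning | Guarantee for |
|---|---|---|---|---|---|---|
| [2] | $\tilde{\mathcal O}(T^{-1/5})$ | $\mathrm{poly}(T)$ | 1 | Yes | Fisher | Signed average |
| [1], [3] | $\tilde{\mathcal O}(T^{-1/2})$ | $\tilde\Theta(T)$ | 1 | Yes | Fisher | Signed average |
| [4] | $\tilde{\mathcal O}(T^{-1/2})$ | $\mathrm{poly}(T)$ | 0 | N/A | Exploratory covariance | Average |
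| Theorem 4.9 | $\tilde{\mathcal O}(\sqrt{\log(2m)/T})$ | $\mathcal O(\log^2T)$ | $m$ | No | Weaker than in [1] | Every executed policy |
| Theorem 4.10 | $\tilde{\mathcal O}(\sqrt{\log(2m)/T})$ | $\mathcal O(\log^{5/2}T)$ | $m$ | No | None | Returned policy |
| Lower bound (Theorem 4.11) | $\Omega(\sqrt{\log(2m)/T})$ | Any | $m$ | No | N/A | Returned policy |

*Table 1: Average reward results under general parametrization. Problem constants and approximation floors are omitted. The approximation error is measured differently in [4] and in Theorem 4.10 than in the other rows.*

**Challenges and contributions:** A first-order method takes $\mathrm{poly}(1/\epsilon)$ steps to reach accuracy $\epsilon$. To deploy few policies, it must take almost all of these steps offline, by importance sampling. A batch of data is reliable only near the policy that collected it. The number of deployments is therefore governed by the *length* of the optimization path. The usual primal-dual analysis gives no useful bound on this length, and without Slater's condition it does not bound the multiplier either. We construct two short paths.

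First, the assumptions of [1] imply that one bounded direction moves the reward and all the costs toward their targets at once. A small convex program finds such a direction without a multiplier and without the optimal value. The resulting path has Euclidean length $\mathcal O(\log(1/\epsilon))$. This yields Theorem 4.9, which strengthens the main theorem of [1] while dropping its Slater condition and both of its critic assumptions.

Second, when the Fisher matrix degenerates, the Euclidean length can be large. We then choose the dual weights so that the update follows a natural gradient of a smoothed worst-case deficit. Combining the descent of this potential with the usual KL potential bounds the *Fisher* length by $\mathcal O(\sqrt{\log(1/\epsilon)})$ (Lemma 4.6). With estimators whose errors are small in the Fisher norm, this yields Theorem 4.10.

Appendix A discusses related work and the origins of the tools we use.

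## 2 Formulation

The CMDP has a finite state space $\mathcal S$, a set $\mathcal A$ of $A$ actions, and an unknown kernel $P$. It has a reward $g_0:\mathcal S\times\mathcal A\to[0,1]$ and $m\ge1$ costs $g_1,\dots,g_m:\mathcal S\times\mathcal A\to[-1,1]$. The learner follows one trajectory from an arbitrary state and observes all $m+1$ signals at each step. Policies are stationary, and $U$ denotes the uniform distribution on $\mathcal A$.

**Assumption 2.1.** Every policy induces an irreducible and aperiodic chain.

Let $d^\pi$ be the stationary distribution of $\pi$. Put $\nu^\pi(s,a)=d^\pi(s)\pi(a|s)$ and $J_i^\pi=\mathbb E_{\nu^\pi}[g_i]$. The problem is
$$\max_\pi J_0^\pi\quad\text{s.t.}\quad J_i^\pi\ge0,\quad i=1,\dots,m.\tag{1}$$
We assume only that (1) is feasible, and we fix a solution $\pi^*$. Define the targets $J_0^\circ=J_0^{\pi^*}$ and $J_i^\circ=0$ for $i\ge1$. For a class $\{\pi_\theta\}_{\theta\in\mathbb R^d}$ of positive policies, write $J_i(\theta)=J_i^{\pi_\theta}$, and abbreviate the superscript $\pi_\theta$ to $\theta$. Our error measure is
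$$\mathrm{gap}(\theta)=\max_{0\le i\le m}\big(J_i^\circ-J_i(\theta)\big)_+\in[0,1].$$
It bounds the optimality gap and every violation, and its averages allow no cancellation.

Let $\tau\ge1$ be an integer such that $\max_s\|(P^\pi)^\tau(s,\cdot)-d^\pi\|_{\rm TV}\le1/4$ for all $\pi$. Theorem 4.9 needs this only for the policies $\pi_\theta$. Theorem 4.10 also uses the transition smoothness constant (compare [17])
$$C=\sup_\pi\max_{s,a,s'}\frac{P(s'|s,a)}{d^\pi(s')}.$$
Both constants are finite under Assumption 2.1. The constant $C$ is at most the hitting time $\sup_\pi\max_s1/d^\pi(s)$ used in [2]. It does not grow with $|\mathcal S|$ when the rows of $P$ are within constant factors of each other. Since $d^{\pi'}$ is a mixture of these rows,
$$d^{\pi'}\le C\,d^\pi\quad\text{for all }\pi,\pi'.\tag{2}$$

The value and advantage functions are
$$V_i^\pi(s)=\sum_{t\ge0}\mathbb E_\pi[g_i(s_t,a_t)-J_i^\pi\mid s_0=s],\qquad A_i^\pi(s,a)=g_i(s,a)-J_i^\pi+(PV_i^\pi)(s,a)-V_i^\pi(s).$$
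Let $\psi_\theta(s,a)=\nabla_\theta\log\pi_\theta(a|s)$. The performance difference and policy gradient identities read
$$J_i^{\pi'}-J_i^\pi=\mathbb E_{\nu^{\pi'}}[A_i^\pi],\qquad\nabla J_i(\theta)=\mathbb E_{\nu^\theta}[A_i^\theta\psi_\theta].\tag{3}$$
The Fisher matrix is $F(\theta)=\mathbb E_{\nu^\theta}[\psi_\theta\psi_\theta^\top]$. We write $\|u\|_M^2=u^\top Mu$ for a matrix $M$, and $\|f\|_\nu^2=\mathbb E_\nu[f^2]$ for a distribution $\nu$.

## 3 Algorithm

Both algorithms alternate between collecting a batch with one fixed policy and taking many offline steps of size $\alpha$. Iterates are kept on the lattice $\theta_0+(\alpha^2/\sqrt d)\mathbb Z^d$, so that a union bound justifies reusing a batch. We write $[\theta]$ for a nearest lattice point. Thus $\|[\theta]-\theta\|\le\alpha^2$.

### 3.1 Estimation Procedure

A *batch* of size $N$ under a policy $b$ consists of $N$ consecutive rollouts of $b$. Each rollout discards $n_0=\tau\lceil\log_2(N/p')\rceil$ steps and then records $2n$ steps $(s_t,a_t)_{t=0}^{2n-1}$. Here $p'$ is a confidence parameter.

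#### 3.1.1 Value and Gradient Estimation

For one rollout and a parameter $\theta$, define
$$w_\theta=\prod_{t=0}^{2n-1}\frac{\pi_\theta(a_t|s_t)}{b(a_t|s_t)},\qquad R_i=\sum_{t=n}^{2n-1}g_i(s_t,a_t),$$
$$Y_i=w_\theta\,g_i(s_n,a_n),\qquad X_i=w_\theta R_i\,\psi_\theta(s_n,a_n).$$
Algorithm 1 uses the batch averages of $Y_i$ and $X_i$, denoted by $\bar J_i(\theta)$ and $\bar\nabla_i(\theta)$.

#### 3.1.2 Natural Policy Gradient (NPG) Estimator

Algorithm 2 keeps an anchor $\bar\theta$ and collects batches of size $2N$ under $b=(1-q)\pi_{\bar\theta}+qU$. Let $\tilde\psi_\theta(s,a)=\psi_\theta(s,a)-\mathbb E_{a'\sim U}\psi_\theta(s,a')$, and define
$$\Gamma=\mathbb E_{d^b\times\pi_\theta}[\psi_\theta\psi_\theta^\top],\qquad\Sigma=\mathbb E_{d^b\times U}[\tilde\psi_\theta\tilde\psi_\theta^\top],\qquad\mathrm{dist}^2(\theta,\theta')=\mathbb E_{s\sim d^b}\|\pi_\theta(\cdot|s)-\pi_{\theta'}(\cdot|s)\|_2^2.$$
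Their empirical versions $\hat\Gamma$, $\hat\Sigma$ and $\widehat{\mathrm{dist}}$ replace $d^b$ by the empirical law of $s_0$ in the first $N$ rollouts. Put $M=\hat\Gamma+\rho I$ and $M'=\hat\Sigma+\rho I$.

The other $N$ rollouts supply samples of $X_i$ and of
$$X_i'=w'_\theta R_i\,\tilde\psi_\theta(s_n,a_n),\qquad w'_\theta=\frac1{A\,b(a_n|s_n)}\prod_{t=n+1}^{2n-1}\frac{\pi_\theta(a_t|s_t)}{b(a_t|s_t)}.$$
These samples may have heavy tails. Let $\mathrm{MoM}$ denote the coordinatewise median of the means of $8\iota$ equal blocks. We set
$$\hat\nabla_i=M^{1/2}\,\mathrm{MoM}(M^{-1/2}X_i),\qquad\hat x_i=M'^{1/2}\,\mathrm{MoM}(M'^{-1/2}X_i'),$$
$$\hat\omega_i=\arg\min_{\|\omega\|\le W}\|\omega-M'^{-1}\hat x_i\|_{M'}.$$

Finally, to *evaluate* $\theta$ means to collect a batch of size $\lceil32\epsilon^{-2}\log(2(m+1)/p')\rceil$ under $\pi_\theta$ and to average each $g_i(s_0,a_0)$.

### 3.2 Primal Updates

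> **Algorithm 1.** For $k=0,\dots,K-1$:
>
> 1. Collect a batch of size $N_k$ under $\pi_{\theta_k}$, and set $\theta\leftarrow\theta_k$.
> 2. Repeat $H$ times the update $\theta\leftarrow[\theta+\alpha u]$, where $u$ solves
> $$\max_{\|u\|\le\kappa}\bar\nabla_0(\theta)\cdot u\quad\text{s.t.}\quad\bar J_i(\theta)+\bar\nabla_i(\theta)\cdot u\ge-\epsilon_k/8,\quad i=1,\dots,m.\tag{4}$$
> Take $u=0$ if (4) is infeasible.
> 3. Set $\theta_{k+1}\leftarrow\theta$.
>
> Afterwards, run $\pi_{\theta_K}$ forever.

### 3.3 Primal and Dual Updates

Algorithm 2 searches for the optimal value. For a level $v\in[0,1]$, let
$$J^v(\theta)=(J_0(\theta)-v,J_1(\theta),\dots,J_m(\theta)).$$
The algorithm tries to make all these coordinates nearly nonnegative, using the potential $\Phi(y)=\eta\log\sum_{i=0}^me^{-y_i/\eta}$.

> **Algorithm 2.** The routine $\mathrm{Test}(v)$ evaluates $\theta_0$ to obtain an estimate $y_0$ of $J^v(\theta_0)$. Then, for $h=0,\dots,H-1$:
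>
> 1. If $\Phi(y_h)\le5\epsilon$, evaluate $\theta_h$ and stop. *Accept* $\theta_h$ if every estimated coordinate of $J^v(\theta_h)$ is at least $-7\epsilon$, and *reject* otherwise.
> 2. If $h=0$ or $\widehat{\mathrm{dist}}^2(\theta_h,\bar\theta)>q^2/A$, set $\bar\theta\leftarrow\theta_h$ and collect a new batch. Reject instead if this test has already collected $K$ such batches.
> 3. Compute $\hat\nabla_i$ and $\hat\omega_i$ at $\theta_h$, and update
> $$\lambda_{h,i}=\frac{e^{-y_{h,i}/\eta}}{\sum_je^{-y_{h,j}/\eta}},\qquad\omega_h=\sum_i\lambda_{h,i}\hat\omega_i,$$
> $$\theta_{h+1}=[\theta_h+\alpha\omega_h],\qquad y_{h+1,i}=y_{h,i}+\alpha\hat\nabla_i\cdot\omega_h.$$
>
> If the loop ends without stopping, reject.
>
> Run $\mathrm{Test}(0)$. Then bisect $[0,1]$ for $\lceil\log_2(1/\epsilon)\rceil$ rounds, keeping the upper half exactly when the test at the midpoint accepts. Return the last accepted parameter $\hat\theta$, or $\theta_0$ if there is none.

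The vector $y_h$ tracks $J^v(\theta_h)$ by integrating gradient estimates. Re-estimating it at each step could destroy the near-monotonicity of $\Phi(y_h)$, on which the length bound depends.

## 4 Global Convergence Analysis

Both algorithms use Assumption 4.1. Algorithm 1 additionally uses Assumption 4.2, and Algorithm 2 uses Assumption 4.3 instead.

**Assumption 4.1.** There are $G_1,G_2\ge1$ such that $\|\psi_\theta(s,a)\|\le G_1$ and $\|\psi_\theta(s,a)-\psi_{\theta'}(s,a)\|\le G_2\|\theta-\theta'\|$ for all $\theta,\theta',s,a$.

**Assumption 4.2 (Common ascent direction).** There are $\kappa\ge1$, $\epsilon_{\rm dir}\ge0$ and $\epsilon_0\in[\mathrm{gap}(\theta_0),1]$ with the following property. Whenever $\mathrm{gap}(\theta)\le\epsilon_0$, some $u^*$ with $\|u^*\|\le\kappa$ satisfies
$$J_i(\theta)+\nabla J_i(\theta)\cdot u^*\ge J_i^\circ-\epsilon_{\rm dir},\qquad i=0,\dots,m.\tag{5}$$

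**Assumption 4.3 (Compatible approximation under uniform actions).** There are $W\ge1$ and $\epsilon_{\rm unif}\ge0$ such that, for all $\theta$ and $i$,
$$\min_{\|\omega\|\le W}\|A_i^\theta-\omega\cdot\psi_\theta\|_{d^\theta\times U}^2\le\epsilon_{\rm unif}.$$

The next lemma shows that Assumption 4.2 follows from the hypotheses of [1].

**Lemma 4.4.** Let Assumptions 2.1 and 4.1 hold. Suppose that $F(\theta)\succeq\mu I$, and that the residuals
$$e_i=A_i^\theta-\psi_\theta\cdot F(\theta)^{-1}\nabla J_i(\theta)$$
satisfy $\|e_i\|^2_{\nu^{\pi^*}}\le\epsilon_{\rm bias}$ for all $i$. Then (5) holds at $\theta$ with $\kappa=\max\{1,G_1/\mu\}$ and $\epsilon_{\rm dir}=\sqrt{\epsilon_{\rm bias}}$, and $d\le G_1^2/\mu$. For $m=1$, these hypotheses follow from [1, Assumptions 4.3 and 4.5].

**Comments on Assumptions 4.2–4.3:** We use (5) only at the iterates. We state it on a sublevel set because, on all of $\mathbb R^d$, it would suffer from the degeneracy found in [4].

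The local form has nontrivial examples with zero error. For tabular softmax policies, (3) shows that $u^*=\nu^{\pi^*}/\nu^\theta$ satisfies (5) with $\epsilon_{\rm dir}=0$. If the optimal occupancy measure is unique, compactness gives $\nu^\theta\ge\nu^{\pi^*}/2$ on a small enough sublevel set, so $u^*$ is bounded there.

Assumption 4.3 places no restriction on the starting point. It holds on all of $\mathbb R^d$ with $\epsilon_{\rm unif}=0$ for tabular softmax policies and for log-linear policies in linear CMDPs.

**Parameters.** Fix an accuracy $\epsilon\in(0,1)$ and a failure probability $p\in(0,1)$. Put $L=105\tau^2(G_1^2+G_2)$. For Algorithm 1, set
$$\begin{gathered}n=1+\tau\Big\lceil\log_2\frac{960\tau G_1\kappa}\epsilon\Big\rceil,\quad\beta=\frac1{4nG_1\kappa},\quad H=\Big\lceil\frac{80L\kappa^2\beta}\epsilon\Big\rceil,\quad\alpha=\frac\beta H,\\ \epsilon_k=(1-\beta/4)^k\epsilon_0,\quad K=\min\{k:\epsilon_k\le\epsilon\}.\end{gathered}\tag{6}$$
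For Algorithm 2, let $D\ge1$ be an upper bound on $\mathbb E_{s\sim d^{\pi^*}}KL(\pi^*(\cdot|s)\|\pi_{\theta_0}(\cdot|s))$. If $\pi_{\theta_0}$ is uniform, $D=1+\log A$ suffices. Set
$$\begin{gathered}\eta=\frac\epsilon{\log(m+1)},\quad\ell=4D\sqrt{\log(1+2D/\epsilon)},\quad\zeta=\frac\epsilon{4\ell},\quad B=5LW^2\Big(1+\frac1\eta\Big),\\ \alpha=\frac{\zeta^2}B,\quad H=\Big\lceil\frac D{\alpha\epsilon}\Big\rceil,\quad\rho=\frac{\zeta^2}{64ACW^2},\\ n=1+\tau\Big\lceil\log_2\frac{28\tau G_1W}\rho\Big\rceil,\quad q=\frac1{16nC},\quad K=1+\Big\lceil\frac{3\ell\sqrt{AC}}q\Big\rceil.\end{gathered}\tag{7}$$
The notation $\tilde{\mathcal O}$ hides polylogarithmic factors in $1/\epsilon$, $1/p$, $d$, $\log(2m)$ and the problem constants.

We first analyze the optimization paths deterministically. Call the $k$th batch of Algorithm 1 *accurate* if, for all $i$ and all lattice points with $\|\theta-\theta_k\|\le2\kappa\beta$,
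$$|\bar J_i(\theta)-J_i(\theta)|+\kappa\|\bar\nabla_i(\theta)-\nabla J_i(\theta)\|\le\epsilon_k/16.\tag{8}$$

**Lemma 4.5.** Let Assumptions 2.1, 4.1 and 4.2 hold, and let $\epsilon\ge16\epsilon_{\rm dir}$. If all batches of Algorithm 1 are accurate, then $\mathrm{gap}(\theta_k)\le\epsilon_k$ for all $k\le K$.

Call an evaluation *accurate* if its error is at most $\epsilon/4$ in every coordinate. Call a batch in step 2 of Algorithm 2 *accurate* if two conditions hold at every lattice point with $\|\theta-\theta_0\|\le4WD/\epsilon$. First,
$$\big|\widehat{\mathrm{dist}}^2(\theta,\bar\theta)-\mathrm{dist}^2(\theta,\bar\theta)\big|\le q^2/(2A).\tag{9}$$
Second, if $\widehat{\mathrm{dist}}^2(\theta,\bar\theta)\le q^2/A$, then for all $i$,
$$\|A_i^\theta-\hat\omega_i\cdot\psi_\theta\|_{\nu^\pi}\le\epsilon\quad\text{for every policy }\pi,\tag{10}$$
$$|(\hat\nabla_i-\nabla J_i(\theta))\cdot u|\le\zeta\|u\|_{F(\theta)}+\zeta^2\quad\text{whenever }\|u\|\le W.\tag{11}$$

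**Lemma 4.6 (The path is short).** Let Assumptions 2.1 and 4.1 hold, and let $0\le v\le J_0^\circ$. If all batches and evaluations of $\mathrm{Test}(v)$ are accurate, then the test accepts, and its steps satisfy
$$\sum_h\alpha\|\omega_h\|_{F(\theta_h)}\le4D\sqrt{\log(1+2D/\epsilon)}.$$

This length does not depend on $m$, on the dimension, or on the spectrum of the Fisher matrix. The next two results give the batch sizes needed for accuracy. Probabilities are conditional on the history before the batch.

**Theorem 4.7.** Let Assumptions 2.1 and 4.1 hold. In Algorithm 1, take
$$\iota=\log\frac{4(m+1)}{p'}+d\log\Big(1+\frac{2\sqrt d}{\alpha^2}\Big),\qquad N_k=\Big\lceil\frac{2^{15}\iota}{\beta^2\epsilon_k^2}\Big\rceil.$$
Then each batch is accurate with probability at least $1-2p'$.

**Theorem 4.8.** Let Assumptions 2.1, 4.1 and 4.3 hold, and let $\epsilon\ge6C\sqrt{A\epsilon_{\rm unif}}$. In Algorithm 2, put $\sigma^2=3n^2CA/q$ and take
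$$\iota=\Big\lceil\log\frac{8d(m+1)}{p'}+d\log\Big(1+\frac{8WD\sqrt d}{\epsilon\alpha^2}\Big)\Big\rceil,\qquad N=8\iota\Big\lceil\max\Big\{\frac{2G_1^2d}\rho,\frac{8\sigma^2d}{\rho W^2},\frac{A^2}{q^4}\Big\}\Big\rceil.$$
Then each batch and each evaluation is accurate with probability at least $1-2p'$.

Combining these statements gives the main results.

**Theorem 4.9.** Let Assumptions 2.1, 4.1 and 4.2 hold, and let $\epsilon\ge16\epsilon_{\rm dir}$. Run Algorithm 1 with the parameters above and $p'=p/(2K+2)$, and let $\theta^{(t)}$ be the parameter in use at time $t$. The algorithm makes $\mathcal O(\tau G_1\kappa\log^2(2\tau G_1\kappa/\epsilon))$ policy switches. With probability at least $1-p$,
$$\mathrm{gap}(\theta^{(t)})\le\max\big\{\epsilon,\sqrt{\Lambda/t}\big\}\quad\text{for all }t\ge1,\qquad\text{where }\Lambda=\tilde{\mathcal O}\big(\tau^4G_1^3\kappa^3(d+\log m)\big).$$

In particular, suppose the hypotheses of Lemma 4.4 hold at the iterates. Taking $\epsilon=16\sqrt{\epsilon_{\rm bias}}+T^{-1/2}$ and $p=1/T$ gives
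$$\frac1T\sum_{t=1}^T\mathbb E\big[\mathrm{gap}(\theta^{(t)})\big]\le16\sqrt{\epsilon_{\rm bias}}+\tilde{\mathcal O}\big(\sqrt{\Lambda/T}\big)$$
with $\mathcal O(\log^2T)$ switches. (The bound is trivial if this $\epsilon$ is at least $1$.) This implies both bounds in the main theorem of [1], without the term $\sqrt{\epsilon_{\rm app}}$ and without any dependence on a Slater margin.

**Theorem 4.10.** Let Assumptions 2.1, 4.1 and 4.3 hold, and let $\epsilon\ge6C\sqrt{A\epsilon_{\rm unif}}$. Run Algorithm 2 with the parameters above and $p'=p/(2K_{\rm tot})$, where
$$K_{\rm tot}=(K+2)\big(1+\lceil\log_2(1/\epsilon)\rceil\big)=\mathcal O\Big(\tau DC^{3/2}A^{1/2}\log^{5/2}\frac{2\tau G_1WDAC}\epsilon\Big).$$
The algorithm makes at most $K_{\rm tot}$ policy switches and uses
$$T=\tilde{\mathcal O}\Big(\mathrm{poly}(\tau,C,A,D,G_1,W)\,\frac{d(d+\log m)}{\epsilon^2}\Big)$$
transitions. With probability at least $1-p$, it returns $\hat\theta$ with $\mathrm{gap}(\hat\theta)\le9\epsilon$.

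**Theorem 4.11.** Let $m\ge1$ and $0<\Delta\le1/8$. Consider any algorithm that uses $T\le\log(1+m/4)/(4\Delta^2)$ transitions. There is an instance on which its output satisfies $\mathrm{gap}(\hat\theta)\ge\Delta$ with probability at least $1/4$. The instance satisfies Assumptions 2.1 and 4.1–4.3 with
$$d=\tau=\kappa=W=D=G_2=1,\qquad A=G_1=2,\qquad C\le2,\qquad\epsilon_{\rm dir}=\epsilon_{\rm unif}=0.$$

Both algorithms solve only polynomially many convex programs, and they need only upper bounds on the problem constants. If the mixing time $\tau_{\rm mix}$ is unknown, using $\tau=\lceil\log T\rceil$ in Theorem 4.9 keeps the rate $\tilde{\mathcal O}(T^{-1/2})$ and polylogarithmic switching for $T\ge e^{\tau_{\rm mix}}$. Using $\tau=\lceil T^{a/2}\rceil$ gives the rate $\tilde{\mathcal O}(T^{-1/2+a})$ for $T\ge\tau_{\rm mix}^{2/a}$, which is the trade-off obtained in [1].

The input $\epsilon$ must dominate the approximation floor. When a Slater margin is known, as in [1], Remark G.1 removes this requirement from Algorithm 1.

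The two main theorems are complementary. Theorem 4.10 needs no gradient domination, but it depends on $C$ and $A$, and it measures the approximation error differently from [1]. It also controls only the returned policy, and not the exploratory policies used to find it.

## 5 Conclusion

For average reward CMDPs with general parametrization, the rate $\tilde{\mathcal O}(1/\sqrt T)$ requires neither strict feasibility nor frequent policy changes. Under a compatible approximation condition for uniform actions, it requires no eigenvalue bound either. We have not optimized the polynomial factors in the problem constants, and we have no lower bound on the number of switches. It also remains open whether $C$ in Theorem 4.10 can be replaced by a ratio of stationary distributions.

## References

[1] Y. Xu, S. Ganesh, W. U. Mondal, Q. Bai, V. Aggarwal. Global convergence for average reward constrained MDPs with primal-dual actor critic algorithm. NeurIPS, 2025.

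[2] Q. Bai, W. U. Mondal, V. Aggarwal. Learning general parameterized policies for infinite horizon average reward constrained MDPs via primal-dual policy gradient algorithm. NeurIPS, 2024.

[3] A. Naskar, V. Aggarwal. Hierarchical multilevel Monte Carlo for order-optimal neural actor-critic in average-reward CMDPs. arXiv:2607.28390, 2026.

[4] A. Naskar, N. Saxena, S. Ganesh, W. U. Mondal, V. Aggarwal. Beyond uniform Fisher non-degeneracy: Exploratory compatible regression for policy optimization. arXiv:2612.38297, 2026.

[5] A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. JMLR, 2021.

[6] I. Fatkhullin, N. He, G. Lan, F. Wolf. Global solutions to non-convex functional constrained problems with hidden convexity. arXiv:2511.10626, 2025.

[7] J. Achiam, D. Held, A. Tamar, P. Abbeel. Constrained policy optimization. ICML, 2017.

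[8] C. Lemaréchal, A. Nemirovskii, Y. Nesterov. New variants of bundle methods. Mathematical Programming, 1995.

[9] Y. Nesterov. Smooth minimization of non-smooth functions. Mathematical Programming, 2005.

[10] A. M. Metelli, M. Papini, F. Faccio, M. Restelli. Policy optimization via importance sampling. NeurIPS, 2018.

[11] Y. Lin, Y. Wang, E. Zhou. Reusing historical trajectories in natural policy gradient via importance sampling: Convergence and convergence rate. arXiv:2403.00675, 2024.

[12] A. Zanette, C.-A. Cheng, A. Agarwal. Cautiously optimistic policy optimization and exploration with linear function approximation. COLT, 2021.

[13] M. Gao, T. Xie, S. Du, L. Yang. A provably efficient algorithm for linear Markov decision process with low switching cost. arXiv:2101.00494, 2021.

[14] H. Zhao, J. He, Q. Gu. A nearly optimal and low-switching algorithm for reinforcement learning with general function approximation. arXiv:2311.15238, 2023.

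[15] R. Yuan, S. Du, R. Gower, A. Lazaric, L. Xiao. Linear convergence of natural policy gradient methods with log-linear policies. ICLR, 2023.

[16] C. Gupta, S. Balakrishnan, A. Ramdas. Path length bounds for gradient descent and flow. JMLR, 2021.

[17] R. Munos, C. Szepesvári. Finite-time bounds for fitted value iteration. JMLR, 2008.

[18] W. U. Mondal, V. Aggarwal. Last-iterate convergence of general parameterized policies in constrained MDPs. arXiv:2408.11513, 2024.

[19] M. Lu, M. Q. Lin, M. Chen, S. Vaswani. Augmented Lagrangian method for last-iterate convergence for constrained MDPs. arXiv:2605.11694, 2026.

[20] D. Levin, Y. Peres. *Markov Chains and Mixing Times*, second edition. AMS, 2017.

[21] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Annals of Probability, 1994.

[22] J. Tropp. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics, 2012.

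[23] G. Lugosi, S. Mendelson. Mean estimation and regression under heavy-tailed distributions: A survey. Foundations of Computational Mathematics, 2019.

## Appendix A. Related Works

The closest results are [1, 3] for constrained problems and [4] for unconstrained ones. Regression on exploratory actions appears in [4, 5], and the KL potential argument is due to [5]. The analysis in [4] allows a weaker, one-sided approximation condition and does not involve $C$. In exchange, it needs a lower bound on the positive eigenvalues of the exploratory covariance. Last-iterate guarantees for discounted CMDPs appear in [18, 19], at slower rates when the approximation error vanishes.

Fatkhullin et al. [6] avoid Slater's condition for hidden convex problems, using exact gradients and shifted linearized constraints. Program (4) is related to their steps and to constrained policy optimization [7]. Searching over the optimal value is the classical level-set reduction [8], and $\Phi$ is the standard smoothing of a maximum [9].

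Reusing a batch near its behavior policy through importance weights is well established [10, 11, 12]. The link between the variance of these weights and the Fisher metric is noted in [10]. Logarithmic switching is known for value-based methods [13, 14], and logarithmic iteration counts are known for unconstrained log-linear NPG [15]. Euclidean path lengths of gradient methods are studied in [16]. To our knowledge, Lemma 4.6 and the polylogarithmic switching bounds for general parametrized CMDPs are new.

## Appendix B. Preliminary Results for Global Convergence Analysis

**Lemma B.1.** Let $V$, $A^\pi$ and $J$ correspond to any signal bounded by $1$ in absolute value, and let $\theta'=\theta+\Delta$.

(a) We have $|V^\pi|\le4\tau$, $|A^\pi|\le10\tau$ and $\|\nabla J(\theta)\|\le10\tau G_1$.

(b) At each state, $\|\pi_{\theta'}-\pi_\theta\|_1\le G_1\|\Delta\|$ and $\|\pi_{\theta'}-\pi_\theta-\pi_\theta\,\psi_\theta\cdot\Delta\|_1\le\frac12(G_1^2+G_2)\|\Delta\|^2$.

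(c) We have $|J(\theta')-J(\theta)-\nabla J(\theta)\cdot\Delta|\le L\|\Delta\|^2$. Consequently, if $\|u\|\le R$, $R\ge1$ and $\alpha\le1$, then
$$|J([\theta+\alpha u])-J(\theta)-\alpha\nabla J(\theta)\cdot u|\le5LR^2\alpha^2.\tag{12}$$

*Proof.* (a) After $t$ steps, the total variation distance to stationarity is at most $2^{-\lfloor t/\tau\rfloor}$ [20, Section 4.5]. Hence $|V^\pi|\le2\sum_t2^{-\lfloor t/\tau\rfloor}=4\tau$ and $|A^\pi|\le2+8\tau$. The gradient bound follows from (3).

(b) The derivative of $t\mapsto\pi_{\theta+t\Delta}$ is $\pi_{\theta+t\Delta}\,\psi_{\theta+t\Delta}\cdot\Delta$, whose $\ell_1$ norm is at most $G_1\|\Delta\|$. This gives the first bound. By that bound and Assumption 4.1, the derivative differs from its value at $0$ by at most $t(G_1^2+G_2)\|\Delta\|^2$ in $\ell_1$. Integrating over $[0,1]$ gives the second bound.

(c) Let $f(s)=\sum_a(\pi_{\theta'}-\pi_\theta)(a|s)A^\theta(s,a)$. Then $\|f\|_\infty\le10\tau G_1\|\Delta\|$, and $J(\theta')-J(\theta)=\mathbb E_{d^{\theta'}}f$ by (3). In particular, $J$ is $10\tau G_1$-Lipschitz. Applying this fact to the fixed signal $f/\|f\|_\infty$ gives
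$$|\mathbb E_{d^{\theta'}}f-\mathbb E_{d^\theta}f|\le100\tau^2G_1^2\|\Delta\|^2.$$
By (b), $|\mathbb E_{d^\theta}f-\nabla J(\theta)\cdot\Delta|\le5\tau(G_1^2+G_2)\|\Delta\|^2$. Adding the two bounds proves the first claim. The rounded step has length at most $2\alpha R$, so the left side of (12) is at most $10\tau G_1\alpha^2+4LR^2\alpha^2$. ∎

**Lemma B.2.** Given the past, the law of a batch is within total variation distance $p'$ of the law of independent rollouts with $s_0\sim d^b$.

*Proof.* Let the batch have size $N$. Given everything before a rollout, the law of its first recorded state is within $2^{-n_0/\tau}\le p'/N$ of $d^b$. Couple the rollouts one at a time. ∎

We therefore analyze each batch as independent stationary rollouts, and add $p'$ to its failure probability.

**Lemma B.3.** Let $\gamma=2^{-\lfloor(n-1)/\tau\rfloor}$ and $x_i=\mathbb E_{d^b\times U}[A_i^\theta\tilde\psi_\theta]$. Then
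$$|\mathbb EY_i-J_i(\theta)|\le2\gamma,\qquad\|\mathbb EX_i-\nabla J_i(\theta)\|\le28\tau G_1\gamma,\qquad\|\mathbb EX_i'-x_i\|\le16\tau G_1\gamma.$$

*Proof.* The weight $w_\theta$ turns the rollout into a rollout of $\pi_\theta$. Under that law, $s_n$ is within total variation distance $\gamma$ of $d^\theta$. This proves the first bound.

If the actions after time $n$ follow $\pi_\theta$, iterating the Bellman equation gives
$$\mathbb E[R_i\mid s_n,a_n]=nJ_i(\theta)+V_i^\theta(s_n)+A_i^\theta(s_n,a_n)-\mathbb E[V_i^\theta(s_{2n})\mid s_n,a_n].$$
Since $\mathbb E_{d^\theta}V_i^\theta=0$, the last term is at most $8\tau\gamma$ in absolute value. The first two terms contribute nothing to $\mathbb EX_i$, because $\psi_\theta$ has mean zero under $\pi_\theta$. Replacing the law of $s_n$ by $d^\theta$ in the advantage term costs at most $20\tau G_1\gamma$. This proves the second bound.

Under the weight $w_\theta'$, the pair $(s_n,a_n)$ has law $d^b\times U$, and later actions follow $\pi_\theta$. The vector $\tilde\psi_\theta$ has mean zero under $U$ and norm at most $2G_1$. This proves the third bound. ∎

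## Appendix C. Proof of Lemmas 4.4 and 4.5

*Proof of Lemma 4.4.* Take $u^*=F(\theta)^{-1}\mathbb E_{\nu^{\pi^*}}[\psi_\theta]$, whose norm is at most $G_1/\mu$. By the symmetry of $F(\theta)$ and (3),
$$\nabla J_i(\theta)\cdot u^*=\mathbb E_{\nu^{\pi^*}}[A_i^\theta-e_i]\ge J_i^{\pi^*}-J_i(\theta)-\sqrt{\epsilon_{\rm bias}}.$$
Since $J_i^{\pi^*}\ge J_i^\circ$, this proves (5). Also, $\mu d\le\operatorname{tr}F(\theta)\le G_1^2$.

Assumption 4.5 of [1] is $F(\theta)\succeq\mu I$. Assumption 4.3 of [1] states that $\|e_0+\lambda e_1\|^2_{\nu^{\pi^*}}\le\epsilon_{\rm bias}$ for all $\lambda$ in an interval containing $[0,2]$. Taking $\lambda=0$ bounds $e_0$. Taking $\lambda=2$ and using the triangle inequality then bounds $e_1$. ∎

*Proof of Lemma 4.5.* The claim holds for $k=0$. Suppose it holds for some $k<K$, and note that $\epsilon_k>\epsilon$. Each step has length at most $2\alpha\kappa$, so (8) applies throughout epoch $k$.

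Consider a step from a point $\theta$ with $\mathrm{gap}(\theta)\le\epsilon_k$. By (8) and $\epsilon_{\rm dir}\le\epsilon_k/16$, the vector $u^*$ in (5) is feasible for (4). For the solution $u$, optimality and (8) give $\nabla J_0\cdot u\ge\nabla J_0\cdot u^*-\epsilon_k/8$. For $i\ge1$, we use the feasibility of $u$ and (8). In both cases,
$$J_i(\theta)+\nabla J_i(\theta)\cdot u\ge J_i^\circ-3\epsilon_k/16.$$
Since $5L\kappa^2\alpha\le\epsilon/16$, inequality (12) now gives
$$\mathrm{gap}([\theta+\alpha u])\le(1-\alpha)\,\mathrm{gap}(\theta)+\alpha\epsilon_k/4.\tag{13}$$
Thus the gap stays at most $\epsilon_k$, and (13) holds at all $H$ steps. Using $(1-\alpha)^H\le e^{-\beta}\le1-\beta/2$, we obtain
$$\mathrm{gap}(\theta_{k+1})\le\tfrac14\epsilon_k+\tfrac34(1-\beta/2)\epsilon_k\le\epsilon_{k+1}.\qquad∎$$

## Appendix D. Proof of Lemma 4.6

Write
$$r_h=\|\omega_h\|_{F(\theta_h)},\qquad\Psi_h=\Phi(y_h)-4\epsilon,\qquad KL_h=\mathbb E_{s\sim d^{\pi^*}}KL(\pi^*(\cdot|s)\|\pi_{\theta_h}(\cdot|s)).$$
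The choices in (7) give
$$\ell\ge4D,\qquad\zeta\le\epsilon/4,\qquad B\alpha=\zeta^2,\qquad D/\epsilon\le H\alpha\le2D/\epsilon.$$
Each update has length at most $2\alpha W$, so all iterates lie within $4WD/\epsilon$ of $\theta_0$. Step 2 of the test ensures that (10) and (11) hold at every executed update. Step 1 ensures that $\Psi_h>\epsilon$ at every executed update.

We use the following standard properties of $\Phi$. It is $1$-Lipschitz in the sup norm, and
$$\max_i(-y_{h,i})\le\Phi(y_h)\le-\lambda_h\cdot y_h+\epsilon,\qquad\Phi(y_h+z)\le\Phi(y_h)-\lambda_h\cdot z+\frac{\|z\|_\infty^2}{2\eta}.\tag{14}$$

**Step 1: One update.** By (11) and Lemma B.1(a),
$$\|y_{h+1}-y_h\|_\infty\le12\alpha\tau G_1W\le\epsilon.$$
Hence $\Psi_{h+1}\ge0$, and the quadratic term in (14) is at most $B\alpha^2$.

Apply (10) with $\pi=\pi_{\theta_h}$. By (3) and the Cauchy–Schwarz inequality,
$$\sum_i\lambda_{h,i}\nabla J_i(\theta_h)\cdot\omega_h=\mathbb E_{\nu^{\theta_h}}\Big[\Big(\sum_i\lambda_{h,i}A_i^{\theta_h}\Big)\,\omega_h\cdot\psi_{\theta_h}\Big]\ge r_h^2-\epsilon r_h.$$
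Combining this with (11) and (14) yields
$$\Psi_{h+1}\le\Psi_h-\alpha\big(r_h^2-(\epsilon+\zeta)r_h-2\zeta^2\big)\le\Psi_h-\tfrac12\alpha r_h^2+\alpha\epsilon^2.\tag{15}$$
The last inequality uses $(\epsilon+\zeta)^2/2+2\zeta^2\le\epsilon^2$.

Let $\delta_h=\|y_h-J^v(\theta_h)\|_\infty$ be the tracking error. Then $\delta_0\le\epsilon/4$, and (11) and (12) give
$$\delta_{h+1}\le\delta_h+\alpha(\zeta r_h+2\zeta^2).\tag{16}$$

Suppose now that $\delta_h\le\epsilon$. Because $v\le J_0^\circ$, we have $J_i^{\pi^*}-J_i(\theta_h)\ge-J_i^v(\theta_h)$ for all $i$. Using (3), then (10) with $\pi=\pi^*$, and then (14),
$$\mathbb E_{\nu^{\pi^*}}[\omega_h\cdot\psi_{\theta_h}]\ge-\lambda_h\cdot J^v(\theta_h)-\epsilon\ge\Phi(y_h)-3\epsilon.$$
The function $\theta\mapsto\log\pi_\theta(a|s)$ is $G_2$-smooth, so
$$KL_{h+1}\le KL_h-\alpha\,\mathbb E_{\nu^{\pi^*}}[\omega_h\cdot\psi_{\theta_h}]+(G_1+2G_2W^2)\alpha^2\le KL_h-\alpha\Psi_h.\tag{17}$$

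**Step 2: The length bound.** We prove by induction on $j$ that, if updates $0,\dots,j-1$ are executed, then
$$\sum_{h<j}\alpha\Psi_h\le D,\qquad\sum_{h<j}\alpha r_h\le\ell,\qquad\delta_j\le\epsilon.\tag{18}$$
This is clear for $j=0$. Let $j\ge1$, and assume (18) for all smaller indices. Then (17) holds for every $h<j$, and summing it gives the first inequality.

Put $a_h=1+(h+1)\alpha$. We have $\Psi_0\le1$ and $\Psi_j\ge0$, so summation by parts gives
$$\sum_{h<j}a_h(\Psi_h-\Psi_{h+1})=\Psi_0+\sum_{h<j}\alpha\Psi_h-a_{j-1}\Psi_j\le1+D.$$
Also, $\sum_{h<j}\alpha a_h\le(2D/\epsilon)(1+2D/\epsilon)\le6D^2/\epsilon^2$. Multiplying (15) by $a_h$ and summing therefore gives
$$\sum_{h<j}\alpha a_hr_h^2\le2(1+D+6D^2)\le16D^2.$$
By the Cauchy–Schwarz inequality,
$$\sum_{h<j}\alpha r_h\le\Big(\sum_{h<j}\alpha a_hr_h^2\Big)^{1/2}\Big(\sum_{h<j}\frac\alpha{a_h}\Big)^{1/2}\le4D\sqrt{\log(1+2D/\epsilon)}=\ell.$$
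Finally, (16) gives $\delta_j\le\epsilon/4+\zeta\ell+4D\zeta^2/\epsilon\le\epsilon$. This completes the induction.

**Step 3: The number of batches.** At each state, Lemma B.1(b) gives
$$\|\pi_{\theta_{h+1}}-\pi_{\theta_h}\|_2\le\|\pi_{\theta_{h+1}}-\pi_{\theta_h}\|_1\le\alpha\big(\mathbb E_{a\sim\pi_{\theta_h}}(\omega_h\cdot\psi_{\theta_h})^2\big)^{1/2}+B\alpha^2.$$
By (2), for any behavior policy,
$$\mathrm{dist}(\theta_{h+1},\theta_h)\le\alpha\sqrt C\,r_h+B\alpha^2.$$
By (18), these upper bounds sum to at most $\sqrt C\ell+1\le2\sqrt C\ell$ over the whole test.

Whenever a batch after the first is requested, (9) shows that $\mathrm{dist}(\theta_h,\bar\theta)\ge q/\sqrt{2A}$ for the outgoing anchor. By the triangle inequality, there are at most $2\sqrt{2AC}\,\ell/q\le K-1$ such requests. So the test never rejects in step 2.

**Step 4: Acceptance.** If all $H$ updates were executed, then $\sum_{h<H}\alpha\Psi_h>H\alpha\epsilon\ge D$, which contradicts (18). The test therefore stops at some $h$ with $\Phi(y_h)\le5\epsilon$. By (14) and $\delta_h\le\epsilon$, every coordinate of $J^v(\theta_h)$ is at least $-6\epsilon$. The evaluation is accurate, so the test accepts. ∎

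## Appendix E. Proof of Theorem 4.7

Fix a lattice point with $\|\theta-\theta_k\|\le2\kappa\beta=1/(2nG_1)$. Assumption 4.1 gives $|\log w_\theta|\le1$. Hence $|Y_i|$ and $\kappa\|X_i\|$ are both at most $e\,nG_1\kappa\le1/\beta$.

By Lemma H.1(a), each of $|\bar J_i-\mathbb EY_i|$ and $\kappa\|\bar\nabla_i-\mathbb EX_i\|$ exceeds $\epsilon_k/64$ with probability at most $2e^{-\iota}$. By Lemma B.3 and (6), the two biases contribute at most $30\tau G_1\kappa\gamma\le\epsilon_k/32$ to the left side of (8).

There are at most $(1+2\sqrt d/\alpha^2)^d$ such lattice points. A union bound over these points and over $i$, together with Lemma B.2, completes the proof. ∎

## Appendix F. Proof of Theorem 4.8

The claim about evaluations follows from Hoeffding's inequality and Lemma B.2. For batches, fix a lattice point $\theta$ and put
$$z=\sqrt\rho\,W=\frac\zeta{8\sqrt{AC}}.$$
Note that $\sqrt\rho\le z$ and $28\tau G_1W\gamma\le\rho$.

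**Step 1: The first half of the batch.** The summands in $\widehat{\mathrm{dist}}^2$ lie in $[0,2]$. By Hoeffding's inequality, (9) fails with probability at most $2\exp(-Nq^4/(8A^2))\le2e^{-\iota}$.

Write $\Sigma=\mathbb E_{s\sim d^b}\Sigma(s)$, where $0\preceq\Sigma(s)\preceq G_1^2I$. The centered matrix $Z=(\Sigma+\rho I)^{-1/2}(\Sigma(s)-\Sigma)$ has norm at most $G_1^2/\sqrt\rho$. Both $\|\mathbb EZZ^\top\|$ and $\|\mathbb EZ^\top Z\|$ are at most
$$\mathbb E\operatorname{tr}(ZZ^\top)\le\mathbb E\operatorname{tr}\big((\Sigma+\rho I)^{-1}\Sigma(s)^2\big)\le G_1^2d.$$
By Lemma H.1(b), except with probability $2d\exp(-N\rho/(10G_1^2d))\le2de^{-\iota}$,
$$\|(\Sigma+\rho I)^{-1/2}(\hat\Sigma-\Sigma)\|\le\sqrt\rho/2.\tag{19}$$
This implies $|u^\top(\hat\Sigma-\Sigma)u|\le\frac12\|u\|^2_{\Sigma+\rho I}$ for all $u$. The same argument applies to $\Gamma$. We condition on a first half for which all these bounds hold. Then
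$$\tfrac12(\Sigma+\rho I)\preceq M'\preceq\tfrac32(\Sigma+\rho I),\qquad\tfrac12(\Gamma+\rho I)\preceq M\preceq\tfrac32(\Gamma+\rho I).\tag{20}$$
It remains to treat the case $\widehat{\mathrm{dist}}^2(\theta,\bar\theta)\le q^2/A$. In this case, $\mathrm{dist}^2(\theta,\bar\theta)\le3q^2/(2A)$.

**Step 2: Second moments of the weights.** Let $\chi(s)=\sum_a\pi_\theta(a|s)^2/b(a|s)\ge1$. Since $b\ge q/A$ and $b\ge(1-q)\pi_{\bar\theta}$,
$$\chi(s)-1=\sum_a\frac{(\pi_\theta-b)^2}b\le\frac{2A}q\|\pi_\theta-\pi_{\bar\theta}\|_2^2+2\Big(\sum_a\frac{\pi_{\bar\theta}^2}b-1\Big)\le\frac{2A}q\|\pi_\theta-\pi_{\bar\theta}\|_2^2+4q.$$
Thus $\mathbb E_{d^b}[\chi-1]\le8q$. Given the earlier part of the rollout, each state has a law bounded by $Cd^b$. Therefore
$$\mathbb E\Big[\frac{\pi_\theta(a_t|s_t)^2}{b(a_t|s_t)^2}\,\Big|\,(s_j,a_j)_{j<t}\Big]\le1+8qC=1+\frac1{2n}.\tag{21}$$

Let $f\ge0$ be a function of $(s_n,a_n)$. We integrate $w_\theta^2f$ backward in time, using (21) at every $t\ne n$. At $t=n$, we use $\pi_\theta/b\le A/q$ and the bound $Cd^b$ on the law of the state. For $w_\theta'^2f$, we use $1/(Ab)\le1/q$ and $s_n\sim d^b$ instead. This gives
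$$\mathbb E[w_\theta^2f]\le\frac{eCA}q\,\mathbb E_{d^b\times\pi_\theta}f,\qquad\mathbb E[w_\theta'^2f]\le\frac eq\,\mathbb E_{d^b\times U}f.$$
Since $|R_i|\le n$, it follows that $\mathbb E[X_iX_i^\top]\preceq\sigma^2\Gamma$ and $\mathbb E[X_i'X_i'^\top]\preceq\sigma^2\Sigma$.

By (20), every coordinate of $M^{-1/2}X_i$ and of $M'^{-1/2}X_i'$ has variance at most $2\sigma^2$. By Lemma H.1(c), except with probability $2d(m+1)e^{-\iota}$, we have for all $i$
$$\max\big\{\|\hat\nabla_i-\mathbb EX_i\|_{M^{-1}},\ \|\hat x_i-\mathbb EX_i'\|_{M'^{-1}}\big\}\le8\sigma\sqrt{d\iota/N}\le z.\tag{22}$$

**Step 3: Proof of (11).** By (2), $\Gamma\preceq CF(\theta)$. For $\|u\|\le W$, inequalities (20) and (22) and Lemma B.3 give
$$|(\hat\nabla_i-\nabla J_i(\theta))\cdot u|\le z\|u\|_M+\rho\le\sqrt{3/2}\,z\big(\sqrt C\|u\|_{F(\theta)}+z\big)+z^2\le\zeta\|u\|_{F(\theta)}+\zeta^2.$$

**Step 4: Proof of (10).** Let $\omega^\circ$ attain the minimum in Assumption 4.3, and let $f^\circ=A_i^\theta-\omega^\circ\cdot\psi_\theta$. By (2), for every policy $\pi$,
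$$\|f^\circ\|^2_{d^b\times U}\le C\epsilon_{\rm unif},\qquad\|f^\circ\|^2_{\nu^\pi}\le AC\epsilon_{\rm unif}.$$
Decompose
$$\hat x_i-M'\omega^\circ=(\hat x_i-\mathbb EX_i')+(\mathbb EX_i'-x_i)+(\Sigma-\hat\Sigma)\omega^\circ-\rho\omega^\circ+(x_i-\Sigma\omega^\circ).$$
Recall that $M'\succeq\rho I$. Each of the first four terms has $M'^{-1}$-norm at most $z$. This follows, in order, from (22), from Lemma B.3, from (19) and (20), and from $\|\omega^\circ\|\le W$.

The last term equals $\mathbb E_{d^b\times U}[f^\circ\tilde\psi_\theta]$. By the Cauchy–Schwarz inequality and (20), its $M'^{-1}$-norm is at most $\sqrt{2C\epsilon_{\rm unif}}$. Projection onto a convex set containing $\omega^\circ$ does not increase the distance to $\omega^\circ$. Hence
$$\|\hat\omega_i-\omega^\circ\|_\Sigma\le\sqrt2\,\|\hat\omega_i-\omega^\circ\|_{M'}\le\sqrt2\big(4z+\sqrt{2C\epsilon_{\rm unif}}\big).$$

For any $u$ and $s$, the function $a\mapsto u\cdot\psi_\theta(s,a)$ has mean zero under $\pi_\theta$. Its absolute value is therefore bounded by its oscillation, which is at most $(2\sum_a(u\cdot\tilde\psi_\theta(s,a))^2)^{1/2}$. With (2), this gives $\|u\cdot\psi_\theta\|_{\nu^\pi}\le\sqrt{2AC}\,\|u\|_\Sigma$. We conclude that
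$$\|A_i^\theta-\hat\omega_i\cdot\psi_\theta\|_{\nu^\pi}\le\sqrt{AC\epsilon_{\rm unif}}+2\sqrt{AC}\big(4z+\sqrt{2C\epsilon_{\rm unif}}\big)\le\zeta+4C\sqrt{A\epsilon_{\rm unif}}\le\epsilon.$$

**Step 5: Union bound.** The failure probability at $\theta$ is at most
$$\big(2+4d+2d(m+1)\big)e^{-\iota}\le8d(m+1)e^{-\iota}.$$
There are at most $(1+8WD\sqrt d/(\epsilon\alpha^2))^d$ lattice points to consider. The choice of $\iota$ and Lemma B.2 complete the proof. ∎

## Appendix G. Proof of Main Theorems (Theorems 4.9–4.11)

### G.1 Proof of Theorem 4.9

If $K=0$, then $\mathrm{gap}(\theta_0)\le\epsilon$ and there is nothing to prove. Otherwise, the number of switches is at most $K\le1+(4/\beta)\log(1/\epsilon)$, which has the stated order. By Theorem 4.7, all batches are accurate with probability at least $1-p$. On this event, Lemma 4.5 applies.

Let $T_k=N_k(n_0+2n)$ be the duration of epoch $k$, and define
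$$\Lambda=\frac4\beta\max_{k<K}\epsilon_k^2T_k=\tilde{\mathcal O}(\tau\iota/\beta^3)=\tilde{\mathcal O}\big(\tau^4G_1^3\kappa^3(d+\log m)\big).$$
If time $t$ lies in epoch $k$, then
$$t\le\sum_{j\le k}T_j\le\frac{\beta\Lambda}{4\epsilon_k^2}\sum_{j\ge0}(1-\beta/4)^j=\frac\Lambda{\epsilon_k^2}.$$
Hence $\mathrm{gap}(\theta^{(t)})\le\epsilon_k\le\sqrt{\Lambda/t}$. After the last epoch, the gap is at most $\epsilon_K\le\epsilon$. ∎

**Remark G.1 (Unknown approximation floor).** Suppose some policy has $J_i\ge\delta$ for all $i\ge1$, where $\delta\in(0,1]$ is known, and suppose (5) holds at the iterates. Define
$$\varphi(y)=y_0-\frac2\delta\max_{i\ge1}(-y_i)_+,\qquad\mathcal E(\theta)=J_0^\circ-\varphi\big(J_0(\theta),\dots,J_m(\theta)\big).$$
The linear program for (1) over occupancy measures has an optimal multiplier of $\ell_1$ norm at most $1/\delta$. By duality, $J_0^\circ-J_0(\theta)\ge-\delta^{-1}\max_{i\ge1}(-J_i(\theta))_+$. Therefore $\mathrm{gap}\le\mathcal E\le(3/\delta)\,\mathrm{gap}$.

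Replace (4) by the maximization of $\varphi\big((\bar J_i+\bar\nabla_i\cdot u)_i\big)$ over $\|u\|\le\kappa$. The function $\varphi$ is concave, nondecreasing and $(3/\delta)$-Lipschitz in the sup norm. Comparing $u$ with $u^*$ and using (8) and (12) shows that $\delta\mathcal E/3-\epsilon_{\rm dir}$ satisfies recursion (13). The rest of the proof is unchanged. For any input $\epsilon\in(0,1)$, it gives
$$\mathrm{gap}(\theta^{(t)})\le\frac3\delta\Big(\epsilon_{\rm dir}+\max\big\{\epsilon,\sqrt{\Lambda/t}\big\}\Big).$$

### G.2 Proof of Theorem 4.10

Each test collects at most $K$ batches in step 2 and makes at most two evaluations. So the algorithm deploys at most $K_{\rm tot}$ policies. By Theorem 4.8, all batches and evaluations are accurate with probability at least $1-p$. We work on this event.

By Lemma 4.6, every tested level $v\le J_0^\circ$ is accepted. In particular, level $0$ is accepted, and the upper end of the bisection interval is always at least $J_0^\circ$. The final lower end $v$ therefore satisfies $v\ge J_0^\circ-\epsilon$. The output $\hat\theta$ was accepted at this level, so every coordinate of $J^v(\hat\theta)$ is at least $-8\epsilon$. Hence $\mathrm{gap}(\hat\theta)\le9\epsilon$.

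Each rollout has $\tilde{\mathcal O}(\tau)$ steps. The total number of transitions is therefore $\tilde{\mathcal O}(\tau^2DC^{3/2}A^{1/2}N)$, where (7) gives
$$N=\tilde{\mathcal O}\Big((d+\log m)\Big[\frac{dD^2AC\,(G_1^2W^2+\tau^3C^2A)}{\epsilon^2}+\tau^4A^2C^4\Big]\Big).\qquad∎$$

### G.3 Proof of Theorem 4.11

Let $\mathcal S=\{\pm1\}^m$ and $\mathcal A=\{\pm1\}$, and fix the initial state. Let $g_0\equiv0$ and $g_i(s,a)=s_i$. Take $\pi_\theta(a|s)\propto e^{\theta a}$ and $\theta_0=0$, so that $\psi_\theta(s,a)=a-\tanh\theta$. For $j\in\{1,\dots,m\}$ and $\xi\in\{\pm1\}$, instance $(j,\xi)$ has the kernel
$$P(s'|s,a)=2^{-m}\big(1+\Delta(\xi a-1)s_j'\big).$$

**The assumptions hold.** All entries of $P$ lie in $2^{-m}[3/4,5/4]$, so $C\le2$. Any two rows are within total variation distance $\Delta$, so $\tau=1$. Always playing $\xi$ is feasible and optimal.

All $J_i$ with $i\ne j$ vanish, and so do their advantages. For the index $j$,
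$$J_j(\theta)=\Delta(\xi\tanh\theta-1),\qquad A_j^\theta=\Delta\xi\,\psi_\theta,\qquad\mathrm{gap}(\theta)=\Delta(1-\xi\tanh\theta).$$
Thus Assumption 4.3 holds with $W=1$ and zero error. With $\epsilon_0=\Delta$, the sublevel set in Assumption 4.2 is $\{\xi\theta\ge0\}$. On it, $u^*=\xi/(1+\xi\tanh\theta)$ satisfies $|u^*|\le1$ and $J_j+J_j'u^*=0$. So Assumption 4.2 holds with $\kappa=1$ and zero error.

**The sign cannot be identified.** An output with $\mathrm{gap}(\hat\theta)<\Delta$ must satisfy $\xi\hat\theta>0$. Let $\mathbb P_0$ be the law of the interaction when every next state is uniform. Choose $\xi$ such that $\mathbb P_0(\xi\hat\theta\le0)\ge1/2$. The likelihood ratio of instance $(j,\xi)$ with respect to $\mathbb P_0$ is
$$\mathcal L_j=\prod_{t<T}\big(1+\Delta(\xi a_t-1)s_{t+1,j}\big).$$
Conditioning one step at a time gives $\mathbb E_0[\mathcal L_j\mathcal L_{j'}]=1$ for $j\ne j'$, and $\mathbb E_0[\mathcal L_j^2]\le(1+4\Delta^2)^T$. The uniform mixture $\bar{\mathbb P}$ over $j$ therefore satisfies
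$$\chi^2(\bar{\mathbb P}\,\|\,\mathbb P_0)\le\frac{e^{4\Delta^2T}-1}m\le\frac14.$$
Hence $\|\bar{\mathbb P}-\mathbb P_0\|_{\rm TV}\le\frac12\sqrt{\chi^2}\le\frac14$, and $\bar{\mathbb P}(\xi\hat\theta\le0)\ge1/4$. For some $j$, the same bound holds on instance $(j,\xi)$. ∎

## Appendix H. Some Auxiliary Lemmas for the Proofs

**Lemma H.1.** Let $Z_1,\dots,Z_N$ be independent copies of $Z$, with average $\bar Z$.

(a) [21, Theorem 3.5] If $Z$ is a Euclidean vector with $\|Z\|\le R$, then
$$\Pr(\|\bar Z-\mathbb EZ\|\ge t)\le2\exp\big(-Nt^2/(8R^2)\big).$$

(b) [22, Theorem 1.6] Let $Z$ be a centered $d\times d$ matrix with $\|Z\|\le R$ and $\max\{\|\mathbb EZZ^\top\|,\|\mathbb EZ^\top Z\|\}\le s^2$. Then
$$\Pr(\|\bar Z\|\ge t)\le2d\exp\Big(-\frac{Nt^2/2}{s^2+Rt/3}\Big).$$

(c) [23, Theorem 2] Let $Z$ be real with variance at most $s^2$, let $\iota$ be a positive integer, and let $8\iota$ divide $N$. With probability at least $1-e^{-\iota}$, the median of the means of $8\iota$ equal blocks is within $s\sqrt{32\iota/N}$ of $\mathbb EZ$.
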